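\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\why}[1]{&&\blacktriangleright\ \textrm{#1}}
\allowdisplaybreaks

\title{A Short Proof of the One-Bit Clustering Rate\\ for Two Component Sub-Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Yang showed that a two-component sub-Gaussian mixture can be clustered from dithered one-bit data with misclassification rate $\exp(-(1-o(1))r^2/2)$, where $r$ is the signal-to-noise ratio at the dithering level. We give a short proof of their theorem. The quantized samples are themselves an exact symmetric mixture on the hypercube. Since they all have the same length, two applications of Hoeffding's lemma give the exponent, including the constant $1/2$. One deterministic inequality then handles both the spectral initialization and the Lloyd iterations. The only other tool is the standard net of the sphere. The argument also removes the upper bound on $r$ from the original statement, lowers the failure probability, and allows a dithering level with no logarithmic factor.
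\end{abstract}

\section{Introduction}

When data are expensive to transmit, one may have to cluster them from a single bit of each coordinate. A basic model for this task is the symmetric mixture
\begin{align}\label{model}
X_i=\eta_i\theta+\varepsilon_i,\qquad i=1,\dots,n,
\end{align}
with unknown center $\theta\in\mathbb{R}^p\setminus\{0\}$, unknown labels $\eta\in\{-1,1\}^n$, and sub-Gaussian noise $\varepsilon_i$. The labels are identifiable only up to a common sign, so an estimate $\hat\eta$ is judged by
\[
\ell(\hat\eta,\eta)=\frac1n\min_{\omega\in\{-1,1\}}\#\{i:\hat\eta_i\ne\omega\eta_i\}.
\]

For unquantized data, exponential error bounds for Lloyd's algorithm go back to Lu and Zhou \cite{LZ}. Under $N(0,\sigma^2I_p)$ noise, Ndaoud \cite{Nd} found the minimax rate $\exp(-(1+o(1))r_{n,\sigma}^2/2)$ in every dimension, where
\[
r_{n,\sigma}:=\frac{\|\theta\|_2^2/\sigma^2}{\sqrt{\|\theta\|_2^2/\sigma^2+p/n}}.
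\]
He attained it by a Lloyd-type iteration on the Gram matrix with its diagonal deleted. Gao and Zhang \cite{GZ} developed a general convergence theory for iterations of this kind; their application to Gaussian mixtures assumes $\|\theta\|_2^2/\sigma^2\gg1+p/n$. Spectral estimators without refinement have been analyzed by leave-one-out perturbation arguments \cite{AFW,ZZ}.

The closest work to ours is that of Chen and Yang \cite{CY}. They add a uniform dither on $[-\lambda,\lambda]$ to each entry, keep only the sign, and run Ndaoud's algorithm on the bits. Their main result \cite[Theorem 2.1]{CY} bounds the error by $\exp(-(1-o(1))r_{n,\lambda}^2/2)$. Its proof, the only one we know of, couples the bits to the output of a quantizer with infinitely many levels and extends the analysis of \cite{Nd} to that output. It then returns to the bits through truncation estimates to obtain the constant in the exponent. This suggests a question:
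\[
\textit{Can the rate be read off from the bits directly?}
\]

We show that it can, and that binary data make the analysis easier. Our proof has four short steps. It uses no auxiliary quantizer, no truncation, no Bernstein inequality and no eigenvector perturbation theorem. It gives \cite[Theorem 2.1]{CY} in a somewhat stronger form (cf.\ Remarks \ref{rem:implies} and \ref{rem:log}).

\medskip\noindent
\textbf{Notation.} The function $\sign$ acts on each entry, with $\sign(0)=1$. The Euclidean, maximum and operator norms are $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{op}$. For a square matrix $M$, we obtain $H(M)$ by setting the diagonal of $M$ to zero. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants. We always take $n\ge2$.

\medskip\noindent
\textbf{Overview.} Section \ref{sec:main} states the guarantees and explains where the savings come from, and Section \ref{sec:conc} contains closing remarks. The full proofs are in Appendices \ref{app:main} and \ref{app:exact}. Appendix \ref{app:lem} states the two textbook facts they use.

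\section{Main Results}\label{sec:main}

The noise assumption, the quantizer and the algorithm are those of \cite{CY}.

\begin{assumption}\label{ass}
The vectors $\varepsilon_1,\dots,\varepsilon_n$ in \eqref{model} are i.i.d. Their entries are independent and symmetric, and there is $\sigma>0$ such that $\E e^{s\varepsilon_{ij}}\le e^{s^2\sigma^2/2}$ for all $s\ge0$.
\end{assumption}

Let $\tau_1,\dots,\tau_n$ be i.i.d.\ uniform on $[-\lambda,\lambda]^p$ and independent of the noise. One observes the matrix $\dot Y\in\{-1,1\}^{p\times n}$ with columns $\dot X_i=\sign(X_i+\tau_i)$. Let $\hat v$ be a unit eigenvector for the largest eigenvalue of $H(\dot Y^T\dot Y)$. The one-bit Lloyd's algorithm computes
\begin{align}\label{alg}
\hat\eta^0=\sign(\hat v),\qquad \hat\eta^{t+1}=\sign\big(H(\dot Y^T\dot Y)\hat\eta^t\big),\quad t\ge0.
\end{align}

\subsection{Recovery Guarantees}

For $\lambda>\|\theta\|_\infty$, we measure the saturation of the quantizer by
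\[
\kappa:=\exp\Big(-\frac{(\lambda-\|\theta\|_\infty)^2}{2\sigma^2}\Big).
\]
We fix $C_0=2500$, a value we have not tried to optimize.

\begin{theorem}[Partial recovery]\label{thm}
Let Assumption \ref{ass} hold, let $\lambda>\|\theta\|_\infty$, and put $\epsilon=C_0(r_{n,\lambda}^{-1}+n^{-1}+\kappa)$. With probability at least $1-2e^{-r_{n,\lambda}/2}$, the iterates \eqref{alg} satisfy
\begin{align}\label{rate}
\ell(\hat\eta^t,\eta)\le\exp\Big(-\frac{(1-\epsilon)r_{n,\lambda}^2}{2}\Big)\qquad\text{for all }t\ge\log_4n.
\end{align}
\end{theorem}

We first check that this contains the original theorem.

\begin{rem}\label{rem:implies}
For a small $\nu>0$, Theorem 2.1 of \cite{CY} assumes $\|\theta\|_\infty/\|\theta\|_2\lesssim(1+(p/n)^{1/4})^{-1}$ and
\begin{align}\label{CYcond}
\lambda\ge\|\theta\|_\infty+\sigma\sqrt{2(1+\nu)\log(np)},\qquad 1\lesssim r_{n,\lambda}\lesssim\min\{(np)^{2\nu/5},n^{2/5}\}.
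\end{align}
For each $t\ge\lceil3\log_4n\rceil$, it gives the bound in \eqref{rate} with $\epsilon=O(r_{n,\lambda}^{-1}+(\log n/n)^{1/4})$ and failure probability at most $r_{n,\lambda}^{-1/2}+2(np)^{-\nu}$.

The first condition in \eqref{CYcond} gives $\kappa\le1/n$, so our $\epsilon$ is $O(r_{n,\lambda}^{-1}+n^{-1})$. Moreover, $2e^{-r/2}\le r^{-1/2}$ for $r\ge3$, while for $r_{n,\lambda}<3$ we have $\epsilon>1$ and \eqref{rate} always holds. Their theorem therefore follows. The upper bound on $r_{n,\lambda}$ is not needed, as Chen and Yang anticipated. Their spikiness condition is still present implicitly, since it follows from $\lambda>\|\theta\|_\infty$ and $r_{n,\lambda}\gtrsim1$.
\end{rem}

As in \cite{Nd,CY}, pushing the bound below $1/n$ recovers every label.

\begin{corollary}[Exact recovery]\label{cor}
In the setting of Theorem \ref{thm}, suppose that $\epsilon_0:=C_0((2\log n)^{-1/2}+n^{-1}+\kappa)<1$ and
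\begin{align}\label{sep}
\|\theta\|_2^2>\frac{\lambda^2}{1-\epsilon_0}\bigg(1+\sqrt{1+\frac{2p}{n\log n}}\bigg)\log n.
\end{align}
Then, with probability at least $1-2e^{-\sqrt{(\log n)/2}}$, we have $\hat\eta^t=\pm\eta$ for all $t\ge\log_4n$.
\end{corollary}

\begin{rem}\label{rem:log}
A small constant $\kappa$ suffices, so $\lambda/\sigma$ need not grow with $n$ or $p$. For example, if $\|\theta\|_\infty\le\sigma$ and $\lambda=6\sigma$, then $C_0\kappa<0.01$. For large $n$, the factor $\lambda^2/(1-\epsilon_0)$ in \eqref{sep} is then below $37\sigma^2$. The Gaussian threshold without quantization has $\sigma^2$ in this place \cite{Nd}. For such centers, quantization thus costs at most a constant factor in separation, whereas \eqref{CYcond} costs a factor of order $\log(np)$.
\end{rem}

\subsection{Technical Overview (Theorem \ref{thm})}

\noindent{\bf (A) Centering the bits at their own mean.}
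The auxiliary quantizer enters \cite{CY} because $\lambda\dot X_i-\eta_i\theta$ is not centered. The algorithm, however, never refers to $\theta$. By symmetry, the vectors $Z_i=\eta_i\dot X_i$ are i.i.d., so the bits form an exact mixture with centers $\pm m$, where $m=\E Z_1$. Each $m_j$ equals $\theta_j/\lambda$ up to a factor in $[1-2\kappa,1]$. After this observation the quantizer plays no further role. Viewing a nonlinear observation as a rescaled signal plus noise is familiar from regression; see Plan and Vershynin \cite{PV}.

\medskip\noindent{\bf (B) Conditioning in the other order.}
This is the main saving. The exponent comes from the lower tail of the margin $\langle Z_i,\sum_{k\ne i}Z_k\rangle$. In \cite{CY}, the corresponding margin is handled by conditioning on the sum. The norm of the sum is random and must be controlled with the correct leading constant; see Step 4 of Appendix A and Lemmas F.15--F.16 there. The polynomially small remainders from that step are what restrict $r_{n,\lambda}$ from above. We condition on $Z_i$, whose squared norm is exactly $p$. Two lines then show that the margin is sub-Gaussian with variance proxy $n^2\|m\|_2^2+np$, which is the value required.

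\medskip\noindent{\bf (C) Treating the Gram matrix in one piece.}
For binary data, deleting the diagonal means subtracting $pI_n$, so no lemmas about $H$ are needed. We bound the deviation of the whole Gram matrix by the classical devices of symmetrization and a net, without splitting it into signal, cross and noise terms.

\medskip\noindent{\bf (D) Using one inequality for both stages.}
Bounding the next error by an oracle error plus a fraction of the current error is the scheme of \cite{LZ,Nd,GZ}, and counting the perturbed coordinates through the operator norm follows \cite{Nd}. We state this bound for an arbitrary real vector, in terms of its angle with $\eta$. It then applies to $\hat v$ itself, since multiplication by the matrix does not change the signs of $\hat v$. Related uses of scale invariance and of fixed points appear in phase synchronization \cite{LYS,GZ2}. A constant bound on the angle of $\hat v$ is now enough, and the Rayleigh quotient supplies it. One induction replaces the Davis--Kahan theorem, the rounding lemma, and the two passes over the iterates in \cite{CY}.

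\section{Conclusion}\label{sec:conc}

The rate of Chen and Yang follows from two properties of the quantized samples: they form a symmetric mixture of product distributions, and they lie on a sphere. Our argument needs independent coordinates. It does not address their separate result for randomly rotated data \cite[Theorem 2.2]{CY}, where non-Gaussian noise may lose this independence. It would be interesting to know whether the logarithmic factor in the dithering level can be avoided there as well.

\appendix

\section{Proof of Theorem \ref{thm} (Partial Recovery)}\label{app:main}

Write $r=r_{n,\lambda}$. Since \eqref{rate} is trivial when $\epsilon\ge1$, we assume that $r^{-1}+n^{-1}+\kappa<1/2500$.

\subsubsection*{Step 1. The Bits Form a Mixture}

The variable $\xi_{ij}=\varepsilon_{ij}+\tau_{ij}$ has the even density $f_j(u)=\Prob(|u-\varepsilon_{ij}|\le\lambda)/(2\lambda)$. Hence $Z_i:=\eta_i\dot X_i$ equals $\sign(\theta+\eta_i\xi_i)$ almost surely, and $Z_1,\dots,Z_n$ are i.i.d.\ with independent $\pm1$ entries. Their mean $m$ satisfies $|m_j|=\Prob(|\xi_{ij}|\le|\theta_j|)$. For $|u|\le\|\theta\|_\infty$, Assumption \ref{ass} and Chernoff's bound give
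\[
1\ge2\lambda f_j(u)\ge\Prob\big(|\varepsilon_{ij}|\le\lambda-\|\theta\|_\infty\big)\ge1-2\kappa.
\]
Integrating over $|u|\le|\theta_j|$ yields $(1-2\kappa)|\theta_j|\le\lambda|m_j|\le|\theta_j|$. With $L:=n\|m\|_2^2$ and $V:=L+p$, it follows that
\begin{align}\label{rho}
\rho:=\frac{L}{\sqrt{nV}}=\frac{\|m\|_2^2}{\sqrt{\|m\|_2^2+p/n}}\ge(1-2\kappa)^2r\ge\frac r2\ge4,
\end{align}
and therefore
\begin{align}\label{delta}
\delta:=\frac{32}{\rho}+\frac9n\le\frac{64}{r}+\frac9n\le\frac1{38}.
\end{align}
Positive scaling does not affect \eqref{alg}, so we work with
\begin{align}\label{A}
A:=\frac{H(\dot Y^T\dot Y)}{L}=\frac{\dot Y^T\dot Y-pI_n}{L},\qquad\text{for which}\qquad \E A=\frac{\eta\eta^T-I_n}{n}.
\end{align}

\subsubsection*{Step 2. Few Samples Have a Small Margin}

Let $M_i:=\sum_{k\ne i}\langle Z_i,Z_k\rangle=L\,\eta_i(A\eta)_i$. For $s\ge0$,
\begin{align*}
\E e^{-sM_i}
&\le\E\exp\Big(-s(n-1)\langle Z_i,m\rangle+\frac{s^2np}{2}\Big)\why{Lemma \ref{lem:hoef} given $Z_i$; $\|Z_i\|_2^2=p$}\\
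&\le\exp\Big(-s(n-1)\|m\|_2^2+\frac{s^2nV}{2}\Big).\why{Lemma \ref{lem:hoef} for $Z_i$}
\end{align*}
Since $(n-1)\|m\|_2^2\ge(1-\delta)L$, Chernoff's bound with $s=(1-9\delta)L/(nV)$ gives
\[
\Prob(M_i\le8\delta L)\le e^{-(1-9\delta)^2\rho^2/2}\le e^{-(1-18\delta)\rho^2/2}.
\]
Let $b:=\frac1n\#\{i:\eta_i(A\eta)_i\le8\delta\}$. By Markov's inequality, with probability at least $1-e^{-\rho}$,
\begin{align}\label{E1}
2b\le2e^{\rho}e^{-(1-18\delta)\rho^2/2}\le e^{-(1-19\delta)\rho^2/2}\le\frac18.
\end{align}
The second inequality uses $\delta\rho^2/2\ge16\rho\ge\rho+\log2$. The third uses $19\delta\le1/2$ and $\rho\ge4$.

\subsubsection*{Step 3. The Matrix Is Nearly of Rank One}

Fix a unit vector $x\in\mathbb{R}^n$, and let $Q=\|\dot Yx\|_2^2$ and $\psi(s)=\log\E e^{s(Q-\E Q)}$. The function $\psi$ is finite, convex and nonnegative, with $\psi(0)=0$. By \eqref{A}, we have $\E Q\le V$ and $Q-\E Q=L\,x^T(A-\E A)x$.

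Take an independent copy $(\dot Y',Q')$ of $(\dot Y,Q)$, and set $S=\dot Y+\dot Y'$ and $D=\dot Y-\dot Y'$. Then
\[
Q-Q'=\langle Sx,Dx\rangle=\sum_{j,i}(Sx)_j\,x_i\,D_{ji}.
\]
Given $S$, the entries $D_{ji}$ are independent, and each is either zero or uniform on $\{-2,2\}$. Hence, for $0<s\le1/16$,
\begin{align*}
\psi(\pm s)&\le\log\E e^{\pm s(Q-Q')}\le\log\E e^{2s^2\|Sx\|_2^2}\why{Jensen, then Lemma \ref{lem:hoef} given $S$}\\
&\le\log\E e^{4s^2(Q+Q')}\le8s^2V+2\psi(4s^2)\why{$\|Sx\|_2^2\le2Q+2Q'$}\\
&\le8s^2V+\psi(s)/2.\why{$\psi(4s^2)\le4s\,\psi(s)$ by convexity}
\end{align*}
The plus sign gives $\psi(s)\le16s^2V$, and the minus sign then gives $\psi(-s)\le16s^2V$.

Choose $s=\frac14\sqrt{n/V}$. This is at most $1/16$ because $V/n\ge\|m\|_2^2\ge\rho^2\ge16$. Then $16s^2V=n$ and $sL=n\rho/4$, so Chernoff's bound gives
\[
\Prob\Big(|x^T(A-\E A)x|\ge\frac{16}{\rho}+\frac4n\Big)\le2e^{n-(4n+\rho)}=2e^{-3n-\rho}.
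\]
Take a union bound over the net of Lemma \ref{lem:net}, and note that $2\cdot9^n\le e^{3n}$. With probability at least $1-e^{-\rho}$, we obtain
\begin{align}\label{E2}
\Big\|A-\frac{\eta\eta^T}{n}\Big\|_{op}\le\|A-\E A\|_{op}+\frac1n\le\frac{32}{\rho}+\frac9n=\delta.
\end{align}

\subsubsection*{Step 4. Contraction}

Assume \eqref{E1} and \eqref{E2}. They hold together with probability at least $1-2e^{-\rho}\ge1-2e^{-r/2}$, and the rest of the proof is deterministic.

Any $x\in\mathbb{R}^n$ with $\langle x,\eta\rangle\ne0$ can be written as $x=\alpha(\eta+w)$ with $\alpha\ne0$ and $w\perp\eta$. The squared tangent of its angle with $\eta$ is
\[
T(x):=\frac{\|w\|_2^2}{n}=\frac{n\|x\|_2^2}{\langle x,\eta\rangle^2}-1.
\]
By \eqref{E2} we have $\|Aw\|_2\le\delta\|w\|_2$, so at most $\|w\|_2^2/64$ indices satisfy $|(Aw)_i|\ge8\delta$. Discard these indices and the $nb$ indices with $\eta_i(A\eta)_i\le8\delta$. Every remaining $i$ has $\eta_i(A\eta+Aw)_i>0$, and so $\sign((Ax)_i)=\sign(\alpha)\eta_i$. Therefore
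\begin{align}\label{key}
\ell\big(\sign(Ax),\eta\big)\le b+\frac{T(x)}{64}.
\end{align}
Write $\ell_t=\ell(\hat\eta^t,\eta)$. We apply \eqref{key} to the two stages of \eqref{alg}.

\emph{Initialization.} By \eqref{E2} and the maximality of $\hat v$,
\[
1-\delta\le\frac{\eta^TA\eta}{n}\le\hat v^TA\hat v\le\frac{\langle\hat v,\eta\rangle^2}{n}+\delta.
\]
Thus the top eigenvalue is positive, which gives $\hat\eta^0=\sign(A\hat v)$. Also $\langle\hat v,\eta\rangle^2\ge n/2$, which gives $T(\hat v)\le1$. So $\ell_0\le b+1/64\le\max\{2b,1/32\}$.

\emph{Refinement.} We have $|\langle\hat\eta^t,\eta\rangle|=n(1-2\ell_t)$. If $\ell_t\le1/8$, then
\[
T(\hat\eta^t)=\frac{4\ell_t(1-\ell_t)}{(1-2\ell_t)^2}\le8\ell_t,\qquad\text{so}\qquad\ell_{t+1}\le b+\frac{\ell_t}{8}\le\max\Big\{2b,\frac{\ell_t}{4}\Big\}.
\]

Since $2b\le1/8$, induction gives $\ell_t\le\max\{2b,4^{-t}/32\}$ for all $t\ge0$. For $t\ge\log_4n$ the second term is below $1/n$. As $n\ell_t$ is an integer, this forces $\ell_t\le2b$. Finally, \eqref{rho} and \eqref{delta} give
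\[
(1-19\delta)\rho^2\ge(1-19\delta)(1-2\kappa)^4r^2\ge(1-19\delta-8\kappa)r^2\ge(1-\epsilon)r^2,
\]
so \eqref{rate} follows from \eqref{E1}. \qed

\section{Proof of Corollary \ref{cor} (Exact Recovery)}\label{app:exact}

Let $g(a)=a^2/(a+p/n)$ for $a>0$, so that $r_{n,\lambda}^2=g(\|\theta\|_2^2/\lambda^2)$. The number
\[
a_0=\bigg(1+\sqrt{1+\frac{2p}{n\log n}}\bigg)\log n
\]
solves $g(a_0)=2\log n$, and $g(ca_0)\ge c\,g(a_0)$ for $c\ge1$. Hence \eqref{sep} gives $(1-\epsilon_0)r_{n,\lambda}^2>2\log n$. In particular $r_{n,\lambda}>\sqrt{2\log n}$, so $\epsilon\le\epsilon_0$, and the failure probability in Theorem \ref{thm} is at most $2e^{-\sqrt{(\log n)/2}}$. The right side of \eqref{rate} is below $1/n$, which forces $\ell(\hat\eta^t,\eta)=0$. \qed

\section{Technical Lemmas}\label{app:lem}

\begin{lem}[Hoeffding's lemma \cite{Ho}]\label{lem:hoef}
Let $W\in\mathbb{R}^N$ have independent entries with values in $[-c,c]$. For every $a\in\mathbb{R}^N$,
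\[
\E e^{\langle a,W\rangle}\le\exp\Big(\langle a,\E W\rangle+\frac{c^2\|a\|_2^2}{2}\Big).
\]
\end{lem}

\begin{lem}[Net of the sphere {\cite[Lemmas 5.2 and 5.4]{Ve}}]\label{lem:net}
There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb{R}^n$ such that every symmetric $M\in\mathbb{R}^{n\times n}$ satisfies $\|M\|_{op}\le2\max_{x\in\mathcal N}|x^TMx|$.
\end{lem}

\end{document}
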